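# Data-Driven Scheduling Beyond Gittins: Square-Root Regret in Queueing Networks with General Job Size Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramakrishna, Harlev, and Scully showed that job size samples suffice to schedule an M/G/1 queue near-optimally, even though samples approximate only a distribution's tail and not its density. Their analysis depends on knowing that the optimal policy is Gittins. With several servers or stations, no comparable description is available. Can a scheduler learn to be optimal in a system whose optimal policy nobody knows?

We show that it can. Consider any preemptive multiclass network of multiserver stations, with Poisson arrivals, loads below one, and arbitrary light-tailed size distributions. We give a policy that starts with no data and whose expected holding cost up to time $T$ is within $\widetilde O(\sqrt T)$ of that of the best policy that knows every distribution. This is minimax optimal up to logarithmic factors, already for exponential sizes. We assume no smoothness and no property of the optimal policy. The result is statistical: the planning step is not computationally efficient.

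The main tool is an online *translator*. From $2n$ samples, it builds an explicit distribution $G$ whose tail is within $\widetilde O(n^{-1/2})$ of the true tail. It then pads jobs so that, outside one event of small probability, their sizes coincide with an exactly i.i.d. sequence from $G$. This holds for infinitely many jobs served in any interleaved order, so any policy designed for $G$ can be run unchanged.

**Keywords:** scheduling; queueing networks; regret; sample complexity; nonparametric methods

## 1 Introduction

A scheduler that cannot see job sizes can still exploit their distribution, and one that does not know the distribution can try to learn it. Ramakrishna, Harlev, and Scully [15] study this problem in the M/G/1. They apply the Gittins construction to a possibly truncated empirical distribution of $n$ samples, and their best error bound approaches $n^{-1/3}$ as the tail gets lighter. Gast, Gaujal, and Obrecht [6] prove convergence of a shifted variant.

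Both papers treat one server in steady state, with a policy fixed in advance. The broader goal is to learn while scheduling, and [15, Section 1.2] names two difficulties: estimation is nonparametric, and outside the stationary M/G/1 the optimal baseline is unknown. We overcome both for a large class of networks. The rest of this section covers:

- (Section 1.1) The problem and our main result.
- (Section 1.2) What earlier work on learning provides.
- (Section 1.3) Why its methods do not suffice.
- (Section 1.4) Our new tools and their antecedents.

### 1.1 Data-driven scheduling as a regret problem

Jobs follow routes through a network of multiserver stations and need a random amount of service at each step (Section 2.3). The model includes the M/G/$k$, tandem queues, and reentrant lines. Let $N(t)$ be the number of jobs present at time $t$, starting from an empty network, and let

$$\mathrm{OPT}(T)=\inf_\pi \mathbb E_\pi\int_0^T N(t)\,dt .$$

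The infimum is over all nonclairvoyant policies, including those tailored to the true distributions and to $T$.

Our main result (Theorem 5.1) is a policy that knows only the layout of the network and satisfies, for all $T\ge2$,

$$\mathbb E\int_0^T N(t)\,dt\le \mathrm{OPT}(T)+\widetilde O(\sqrt T).$$

The excess over $\mathrm{OPT}(T)$ is the *regret*.

We also obtain a one-shot version (Theorem 5.2): $2n$ samples per distribution give mean response time within $\widetilde O(n^{-1/2})$ of optimal. This is faster than the $n^{-1/3}$ rate that [15, Section 8.1] conjectures to be best possible for age-based index policies in the M/G/1. Our policy is not an index policy, so it does not decide that conjecture.

### 1.2 Why study networks with general sizes?

Learning in queueing networks has mostly been studied in models with a countable state space, such as those with exponential or geometric sizes [3, 5, 10, 14]. The closest result is by Adler and Subramanian [1]. They obtain $\widetilde O(\sqrt T)$ Bayesian regret for parametric countable-state models, assuming uniform ergodicity of the candidate optimal policies. With general sizes, the state includes a real-valued age for each job, and the unknown parameter is infinite-dimensional.

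A second line of work treats finite stochastic optimization problems that are monotone in their inputs. The sample complexity bounds of Guo et al. [7] use finite support or a strong form of monotonicity. Agarwal et al. [2] need only ordinary monotonicity, but their regret grows with the support size, or with the number of thresholds a policy uses. In a network, we have no bound on the number of ages at which an optimal policy changes its behavior.

To our knowledge, no earlier result gives square-root regret against the optimal policy in networks with nonparametric sizes.

### 1.3 Obstacles to learning without Gittins

The first obstacle is that *an arbitrary policy can be sensitive to density*. The robustness theorem of [15] comes from the WINE identity, which is tied to the Gittins rank function. A generic substitute is to round sizes into $k$ bins. Heuristically, rounding costs $1/k$ and estimating the bin probabilities costs $\sqrt{k/n}$. This gives error $n^{-1/3}$ and regret $T^{2/3}$.

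The second obstacle is that *the optimal cost might be sensitive to the distribution*. Recovering from one unexpectedly long job can be expensive if queues are long at that moment. We therefore need tail bounds on queue length under a near-optimal policy that we cannot describe.

### 1.4 Contributions and key innovation: exact translation

We handle the first obstacle by making the jobs fit the estimated distribution. Half of the samples define a pessimistic distribution $G$. The other half serve as reference points against which running jobs are compared. The comparisons produce exactly independent uniform quantiles, which we map to sizes from $G$ (Theorem 3.1). This step needs no assumption on tails, arrivals, or preemption.

Several ingredients are known:

- Shifted empirical distributions appear in [8].
- Replacing inputs by surrogates of the same rank appears in mechanism design [9].
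- Exactly uniform online ranks underlie conformal prediction [17].
- Our hazard estimates resemble those of Berliner and Hill [4], and our use of them is a discrete analogue of Meyer's time change [13].

What is new is a translation that works while arbitrarily many jobs are only partly served, with an error independent of the number of jobs.

For the second obstacle, we let the planner *discard* jobs at a polylogarithmic price. This makes its optimal cost insensitive to tail errors. We then prove that, with high probability, the planner never uses this option (Theorem 4.1). Section 5 combines the two tools, and Section 6 proves the lower bound.

## 2 Preliminaries

### 2.1 Systems with padding

A *system* processes *tasks* from $d$ classes. Task $j$ has class $c(j)$ and size $S_j\sim F_{c(j)}$, and sizes are independent. All other randomness in the system, such as arrival times, forms the *environment*. It is independent of the sizes and samples but otherwise arbitrary. Finitely many tasks appear in each bounded time interval.

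A task's *age* is the service it has received, and it completes when its age reaches its size. Policies may be randomized. They are *nonclairvoyant*: they observe the past, and they learn a size only at completion.

We assume that *padding* is allowed. That is, a policy may keep treating a completed task as unfinished and *release* it later. Sizes matter only in that a task cannot be released before it completes. The *trajectory* is the record of the environment, the policy's actions, and the releases.

### 2.2 Shifted distributions

We identify distributions with their CDFs and write $\overline F=1-F$. We write $F\preceq G$ if $\overline F\le\overline G$. For families indexed by class, notation applies class by class.

**Definition 2.1.** Let $B\le\infty$ be a known upper bound on sizes. The *shifted distribution* $F^{+\varepsilon}$ has CDF $\max(F(x)-\varepsilon,0)$ for $x<B$, with its remaining mass at $B$. A task of infinite size never completes.

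**Observation 2.2.** If $G\preceq H$ are both known, then any policy for sizes from $H$ can be run on sizes from $G$ with the same trajectory law. When a task completes at size $S$, draw $V\ge S$ from a monotone coupling of $G$ and $H$, and pad the task to age $V$.

### 2.3 Multiclass networks

A *network* has finitely many stations, each with finitely many unit-speed servers. It also has finitely many *routes*, each a finite sequence of stations with repetitions allowed. These data form its *layout*.

Jobs arrive on route $r$ as an independent Poisson process of rate $\lambda_r>0$, and $\lambda=\sum_r\lambda_r$. A job has one task for each step of its route, and these are served in order. A class is a pair consisting of a route and a step. A task uses at most one server at a time. Preemption, processor sharing, and idling are free, so padding does not affect $\mathrm{OPT}$.

Let $\lambda_c$ be the arrival rate of class $c$'s route, and let $\nu_c$ be the number of servers at its station. A station's *load* is the sum of $\lambda_c\mathbb E_{S\sim F_c}[S]/\nu_c$ over its classes. We assume:

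1. Every load is less than 1.
2. Every $F_c$ is a distribution on $(0,\infty)$ with a finite exponential moment.

Constants in $O(\cdot)$ depend only on the layout, the arrival rates, and bounds on the loads and exponential moments. The notation $\widetilde O(\cdot)$ also hides a fixed power of $\log n$ or $\log T$.

We use a simple policy to empty the network. The policy *Drain* works in rounds. In each round it completes the current task of every job present when the round starts, without preemption and without idling a server while such a task waits at its station. It stops when a round ends with the network empty.

**Lemma 2.3.** *Suppose all loads are at most $\rho<1$, and $\lambda$ and the third moments of the sizes are at most $C_0$. Started with $N$ jobs of total remaining work $W$, Drain has expected holding cost at most $C(1+N+W)^2$. The constant $C$ depends only on the layout, $\rho$, and $C_0$.*

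The proof is in Appendix A.

**Lemma 2.4.** *$\mathrm{OPT}$ is superadditive, and $\mathrm{OPT}(T)=O(T)$ for $T\ge1$.*

*Proof.* Take a policy on $[0,T_1+T_2]$. Its treatment of the jobs arriving after $T_1$ is a valid policy for an initially empty network, because the earlier jobs can be simulated privately. This gives superadditivity. For the upper bound, alternate one unit of idling with Drain and apply Lemma 2.3. ∎

Hence $N^*=\lim_{T\to\infty}\mathrm{OPT}(T)/T=\sup_T\mathrm{OPT}(T)/T$ is finite. No policy has a long-run mean number of jobs below $N^*$.

## 3 Exact translation of job sizes

This section applies to every system with padding. We are given $2n$ independent samples per class. The first $n$ have empirical distribution $\widehat F_c$, and the other $n$ form the *reference sample*.

**Theorem 3.1 (Exact translation).** *Let $n\ge2$ and $\delta\in(0,1)$, and set*

$$\varepsilon=10\sqrt{\frac{\log(2dn/\delta)}{n}},\qquad G=\widehat F^{+\varepsilon}.$$

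*Let $\pi$ be any policy, which may depend on $G$. There are a nonclairvoyant policy $\pi'$, built from $\pi$ and the samples alone, and virtual sizes $V_j$ such that:*

*(a) Given $G$, the environment, and the private randomness of $\pi$, the $V_j$ are independent with $V_j\sim G_{c(j)}$.*

*(b) With probability at least $1-\delta$, we have $F\preceq G\preceq F^{+2\varepsilon}$, and the trajectory of $\pi'$ on the true sizes equals that of $\pi$ on the virtual sizes for all time.*

Part (a) averages over the reference sample. It does not condition on it.

**Corollary 3.2.** *Let the cost be any $[0,1]$-valued function of the trajectory, and let $\mathrm{opt}(H)$ be the optimal expected cost for sizes from $H$. Suppose that for each $G$, the policy $\pi$ has expected cost at most $\kappa\,\mathrm{opt}(G)$ on sizes from $G$. Then $\pi'$ has expected cost at most $\kappa\,\mathrm{opt}(F^{+2\varepsilon})+\delta$.*

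*Proof.* The true cost is at most the virtual cost times $\mathbb 1(G\preceq F^{+2\varepsilon})$, plus the indicator that (b) fails. Apply (a) and Observation 2.2. ∎

For example, the cost could be the fraction of missed deadlines in a nonpreemptive dispatching system with time-varying arrivals of known law. The value of $\varepsilon$ does not depend on the horizon, the load, or the number of servers.

The proof of Theorem 3.1 has three steps:

1. We define the translator as if it could compare any size with any reference point.
2. We show that its output has exactly the right law (Lemma 3.3).
3. We show that, with high probability, every comparison it needs has already been revealed by service (Lemma 3.4 and Section 3.4).

### 3.1 The translator

Each class has its own copy of the following construction, so we omit the class from the notation. Break ties among sizes and samples with independent uniform labels. Let $Y_1,\dots,Y_n$ be the reference sample in increasing order, and let $Y_{n+1}=\infty$.

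*Test $k$* of task $j$ succeeds if $S_j$ precedes $Y_k$ in this order. A task takes tests $1,2,\dots$ in sequence, up to its first success. If test $k$ has so far had $\alpha_k$ successes and $\beta_k$ failures over all tasks, set

$$\hat p_k=\frac{1+\alpha_k}{n-k+2+\alpha_k+\beta_k}.$$

Each task has a *level* $u_j$, initially 0, and a *quantile* $Q_j$, initially unset. To *advance* task $j$, whose next test is $k$:

1. Compute $u'=u_j+(1-u_j)\hat p_k$.
2. Perform test $k$ and update its counters.
3. On success, draw $Q_j$ uniformly from $(u_j,u']$. On failure, set $u_j=u'$.

The virtual size will be $V_j=\min\{x:G(x)\ge Q_j\}$.

Because $G$ has finite support, running $\pi$ only requires answering "is $V_j\le x$?" whenever a task's age reaches an atom $x$ of $G$. Simultaneous questions are handled in order of task index. If $x=B$, answer yes. Otherwise, advance the task as long as $Q_j$ is unset and $u_j<G(x)$. Then answer yes exactly when $Q_j$ is set and $Q_j\le G(x)$.

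The policy $\pi'$ follows $\pi$ and releases a task when the answer is yes. It *fails* if it needs a test whose outcome it has not observed, or if it must release an unfinished task. For the analysis, the translator and $\pi$ continue after a failure, with full access to the sizes.

### 3.2 The virtual sizes have the right law

Fix $G$, the environment, and the randomness of $\pi$. The *transcript* lists the tests performed, their outcomes, and the quantiles drawn. The transcript so far determines which test comes next. In particular, the numerical values $Y_k$ play no part in that choice.

Map a size $S$ with label $z$ to $F(S-)+z\,(F(S)-F(S-))$. The results are independent uniforms, almost surely in the same order as the labeled sizes. Let $U_1<\dots<U_n$ be the images of the reference points, and let $U_0=0$.

Given these, a task that takes test $k\le n$ succeeds with probability

$$p_k=\frac{U_k-U_{k-1}}{1-U_{k-1}}.$$

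By the standard description of uniform order statistics, the $p_k$ are independent, with $p_k\sim\mathrm{Beta}(1,n-k+1)$. The likelihood of a transcript is proportional to $\prod_k p_k^{\alpha_k}(1-p_k)^{\beta_k}$. So, given the transcript, the $p_k$ remain independent, and

$$p_k\sim\mathrm{Beta}(1+\alpha_k,\;n-k+1+\beta_k),\quad\text{which has mean }\hat p_k. \tag{3.1}$$

Test $n+1$ always succeeds, and $\hat p_{n+1}=1$.

**Lemma 3.3.** *The quantiles that are never set can be defined so that all the $Q_j$ are independent uniforms, and every answer equals $\mathbb 1(Q_j\le G(x))$.*

*Proof.* Consider an ideal experiment in which independent uniforms $Q_j$ are drawn in advance, and a test succeeds when $Q_j\le u'$. Given the transcript, the quantile of a task with no success yet is uniform on $(u_j,1]$. Its next test therefore succeeds with probability $\hat p_k$, and on success $Q_j$ is uniform on $(u_j,u']$.

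By (3.1), the translator has the same transition probabilities, so the two transcripts have the same law. Draw the unset quantiles from their conditional law in the ideal experiment, given the entire transcript. Both claims hold in the ideal experiment, so they hold for the translator. ∎

### 3.3 Levels keep pace with the reference sample

Let $\eta=\varepsilon/10$. A task that has failed tests $1,\dots,k$ has $1-u_j=\prod_{i\le k}(1-\hat p_i)$. The difficulty is that each factor is evaluated at a different time, chosen adaptively by $\pi$.

**Lemma 3.4.** *With probability at least $1-\delta/2$, the following holds for every task and every $k\le n$. Immediately after the task fails test $k$,*

$$u_j\ge\frac{k}{n+1}-6\eta-\frac1n .$$

*Proof.* Count time in tests. Let $\mathcal F_t$ contain the transcript of the first $t$ tests, and hence the identity of the next one. By (3.1), $\hat p_i(t)=\mathbb E[p_i\mid\mathcal F_t]$. Values at $t=\infty$ are limits.

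*Step 1: one family of stopping times.* Fix a class, an index $k\le n$, and stopping times $\tau_1,\dots,\tau_k$. Let $q=1-k/(n+1)$ and $\theta=\lceil3n\eta\rceil$, and define

$$\Pi_i(t)=\mathbb E[(1-p_i)^\theta\mid\mathcal F_t].$$

By (3.1), a test changes at most one of these martingales, and we know beforehand which one. Hence $\prod_{i\le k}\Pi_i(\min(t,\tau_i))$ is a bounded martingale. By Jensen's inequality,

$$\mathbb E\prod_{i\le k}(1-\hat p_i(\tau_i))^\theta\le\mathbb E(1-U_k)^\theta=\prod_{l=0}^{\theta-1}\frac{n-k+1+l}{n+1+l}\le(q+3\eta)^\theta .$$

If $q+6\eta<1$, Markov's inequality gives

$$\mathbb P\Big[\prod_{i\le k}(1-\hat p_i(\tau_i))>q+6\eta\Big]\le e^{-3\eta\theta}\le\Big(\frac{\delta}{2dn}\Big)^9. \tag{3.2}$$

Otherwise the probability is zero.

*Step 2: the estimates settle.* Let $M=\lceil dn^5/\delta\rceil$, and let $\mu_i$ be the time at which test $i$ has been performed $M$ times. If $\mu_i$ is finite, the conditional variance of $p_i$ at that time is at most $1/(4M)$. Apply Doob's maximal inequality and a union bound over classes and indices. Except with probability $dn^5/(4M)\le\delta/4$,

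$$|\hat p_i(t)-\hat p_i(\mu_i)|\le n^{-2}\quad\text{for all }i\le n\text{ and }t\ge\mu_i. \tag{3.3}$$

*Step 3: finitely many families cover all tasks.* Call a task *early* if it is among the first $M$ takers of some test $i\le n$. Each class has at most $nM$ early tasks. List them in the order in which they become early.

For $l\le nM+1$, let $\tau_i^l$ be the minimum of $\mu_i$ and the time at which the $l$th early task is selected for test $i$. The latter time is infinite if this never happens. Each $\tau_i^l$ is a stopping time, because a task selected for test $i$ before $\mu_i$ already has a known position in the list.

Apply (3.2) to every class, every $k$, and every $l$. The total failure probability is at most

$$dn(nM+1)\Big(\frac{\delta}{2dn}\Big)^9\le\frac\delta4 .$$

Now take any task. Let $l$ be its position in the list, or $nM+1$ if it is never early. By (3.3), the estimate it used for test $i$ is within $n^{-2}$ of $\hat p_i(\tau_i^l)$. The corresponding products differ by at most $1/n$, so $1-u_j\le q+6\eta+1/n$. ∎

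### 3.4 Proving the translation theorem

*Proof of Theorem 3.1.* Lemma 3.3 gives (a).

For (b), we use the DKW inequality [11]: an empirical CDF of $n$ samples is uniformly within $\eta$ of the true CDF, except with probability $2e^{-2n\eta^2}$. So all $2d$ empirical CDFs are this accurate, except with probability $\delta/4$. Assume this event and that of Lemma 3.4. Then $F\preceq G\preceq F^{+2\varepsilon}$.

Suppose task $j$ needs test $k$ at an atom $x<B$. Then $G(x)>u_j\ge0$, so $\widehat F(x)=G(x)+10\eta$. The fraction of reference points that are at most $x$ is therefore at least

$$G(x)+8\eta>\frac{k-1}{n+1}+2\eta-\frac1n\ge\frac kn ,$$

where we used $2\eta\ge3/n$. Hence $k\le n$ and $Y_k\le x$. The task has age $x$, so the outcome of the test has been observed.

A yes answer at $x<B$ follows a successful test $k$ at this atom or an earlier one, so $S_j\le Y_k\le x$. At $x=B$, the task has completed by assumption. Thus $\pi'$ never fails. ∎

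## 4 Planning with an option to discard

We now return to networks. For large $n$, set

$$B=\lceil\log^2n\rceil,\qquad P=B^{19},\qquad \Delta=\delta=n^{-10},\qquad m=\lceil\sqrt n\rceil,$$

and take $\varepsilon=\widetilde O(n^{-1/2})$ from Theorem 3.1. We have not optimized the exponents.

An *estimate* consists of rates $\hat\lambda_r$ and distributions $G_c$ on the multiples of $\Delta$ in $(0,B]$, each with an atom at $B$. It is *accurate* if

$$\sum_r|\hat\lambda_r-\lambda_r|\le\varepsilon\quad\text{and}\quad\overline G_c(x)\le\overline F_c(x)+2\varepsilon\ \text{ for all }c\text{ and all multiples }x\text{ of }\Delta .$$

The *planning model* has sizes from $G$ and time slots of length $\Delta$. Its state $x$ lists the current class and age of each job, and $|x|$ is the number of jobs. In each slot:

1. The policy keeps a subset $y\subseteq x$ and pays $P$ for each job it discards.
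2. It assigns tasks to servers for the slot and pays $|y|\Delta$.
3. The slot's completions and arrivals take effect, giving the next state $X'$.

We write $\widehat{\mathbb E}$ for expectation under the estimated arrival rates and $\mathbb E$ for expectation under the true ones.

**Theorem 4.1.** *Each estimate determines a policy $\pi^\circ$ for the planning model. Suppose the estimate is accurate and $n$ is large. If $\pi^\circ$ is run from empty with the true arrival rates, then:*

*(a) Its expected cost up to any slot boundary $t$ is at most $t\,\big(\mathrm{OPT}(m)/m+\widetilde O(n^{-1/2})\big)$.*

*(b) With probability $1-O(n^{-8})$, it holds $O(B^{15})$ jobs and discards none throughout $[0,n^2]$.*

We first construct $\pi^\circ$ and compare its cost with $\mathrm{OPT}$. We then show that it discards only when queues are long, and that long queues are rare.

### 4.1 The optimality equation

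**Lemma 4.2.** *For every estimate, there are $\gamma\ge0$ and a function $h$ with $h(\emptyset)=0$ such that, for every state $x$ and additional job $j$,*

$$0\le h(x+j)-h(x)\le P, \tag{4.1}$$

$$h(x)=\min\big\{P(|x|-|y|)+(|y|-\gamma)\Delta+\widehat{\mathbb E}\,h(X')\big\}. \tag{4.2}$$

*The minimum is over subsets $y\subseteq x$ and assignments.*

*Proof.* We use the vanishing discount method [16]. The state space is countable, action sets are finite, and costs are nonnegative. So the optimal cost $v_\beta$ with discount factor $\beta<1$ satisfies the Bellman equation.

Discarding every job shows that $v_\beta$ is finite and that $(1-\beta)v_\beta(\emptyset)\le P\Delta\sum_r\hat\lambda_r$. Moreover, $v_\beta$ satisfies (4.1). The upper bound holds because $j$ can be discarded, and the lower bound holds because $j$ can be simulated.

Along a subsequence $\beta\uparrow1$, the functions $v_\beta-v_\beta(\emptyset)$ converge pointwise to some $h$, and $(1-\beta)v_\beta(\emptyset)$ converges to some $\gamma\Delta$. Dominated convergence, with bound $P|X'|$, gives (4.2). ∎

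Let $\pi^\circ$ choose a minimizer in (4.2). Coupling the Poisson arrivals and using (4.1) shows that, for any state and action,

$$|\widehat{\mathbb E}\,h(X')-\mathbb E\,h(X')|\le P\varepsilon\Delta. \tag{4.3}$$

### 4.2 Comparing the planning model with the true network

**Lemma 4.3.** *For an accurate estimate, some policy in the planning model has expected cost at most $\mathrm{OPT}(m)+\widetilde O(1)$ over $[0,m]$, under the true arrival rates.*

The policy simulates a near-optimal policy of the true network and discards the few jobs that outlast their simulated counterparts. The proof is in Appendix B.

*Proof of Theorem 4.1(a).* Consider the policy of Lemma 4.3, with state $X_t$ at time $t$. Let $t\le m$ be the last slot boundary with $\mathbb E|X_t|\le\gamma$. It exists because $X_0=\emptyset$.

Summing (4.2) over slots and using (4.3), the expected cost before $t$ is at least

$$(\gamma-P\varepsilon)t-\mathbb E\,h(X_t)\ge(\gamma-P\varepsilon)t-P\gamma .$$

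Each slot starting at a time $s\in(t,m)$ has expected cost at least $\Delta\,\mathbb E|X_s|>\gamma\Delta$. Therefore

$$\gamma(m-P-1)-P\varepsilon m\le\mathrm{OPT}(m)+\widetilde O(1).$$

Since $\mathrm{OPT}(m)=O(m)$, we obtain

$$\gamma\le\mathrm{OPT}(m)/m+\widetilde O(n^{-1/2})=O(1). \tag{4.4}$$

Under $\pi^\circ$, the minimum in (4.2) is attained. Since $h\ge0$, summing over slots bounds its expected cost up to any boundary $t$ by $(\gamma+P\varepsilon)t$. ∎

### 4.3 The option is almost never used

Assume the estimate is accurate, and let $K=B^3$.

**Lemma 4.4.** *For large $n$, we have $h(x)\le K|x|^2$ and $h(x+j)-h(x)=O(K(1+|x|))$.*

*Proof.* By accuracy, the mean of $G_c$ exceeds that of $F_c$ by at most $\Delta+2\varepsilon B$. Its third moment is at most $\mathbb E_{S\sim F_c}(S+1)^3+2\varepsilon B^3$. So Lemma 2.3 applies to the estimate, with constants independent of $n$.

Drain respects slot boundaries, and state $x$ holds at most $dB|x|$ work. Summing (4.2) along Drain until the network empties bounds $h(x)$ by Drain's expected cost. The terminal term vanishes by dominated convergence, since $h$ stays below $P$ times the total number of jobs Drain sees. For $x\ne\emptyset$, this gives $h(x)=O(B^2|x|^2)\le K|x|^2$.

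For the second claim, we leave $j$ unserved until few jobs remain. Let $D(x)=h(x+j)-h(x)$, and let $y$ be the subset that $\pi^\circ$ keeps in state $x$. Equations (4.1) and (4.2) imply

$$h(x)=P(|x|-|y|)+h(y),\qquad h(y)=(|y|-\gamma)\Delta+\widehat{\mathbb E}\,h(X').$$

The same assignment is available in state $y+j$. So (4.1) and (4.2) also give

$$D(x)\le D(y)\le\Delta+\widehat{\mathbb E}\,D(X'). \tag{4.5}$$

Run $\pi^\circ$ from $x$, and let $\tau$ be the first time it keeps at most $2\gamma$ jobs. If $|y|>2\gamma$, then

$$\widehat{\mathbb E}\sqrt{h(X')}\le\sqrt{h(y)-|y|\Delta/2}\le\sqrt{h(y)}-\frac{\Delta}{4\sqrt K}.$$

Discarding never increases $h$, so $\widehat{\mathbb E}\tau\le4\sqrt{Kh(x)}\le4K|x|$. Since $D$ is bounded, we may iterate (4.5) up to $\tau$, which gives

$$D(x)\le4K|x|+K(2\gamma+1)^2 .$$

The claim follows from (4.4). ∎

*Proof of Theorem 4.1(b).* Let $L=B^{12}$ and $w=4KL$. Consider a state with at most $L+2\lambda w=O(B^{15})$ jobs. By Lemma 4.4, removing one job lowers $h$ by $O(B^{18})<P$. Each job discarded by $\pi^\circ$ lowers $h$ by exactly $P$. Thus $\pi^\circ$ discards nothing in such a state.

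Let $\mathcal E$ be the event that, during $[0,n^2+w]$, no slot has two arrivals and no $w/\Delta$ consecutive slots have more than $2\lambda w$ arrivals. Poisson tail bounds give $\mathbb P[\mathcal E^c]=O(n^{-8})$.

Call a boundary $t\le n^2$ *stuck* if $|X_t|\le L$ and $|X_s|>L$ at every boundary $s\in(t,t+w]$. If $\mathcal E$ holds and no boundary is stuck, then there are at most $L+2\lambda w$ jobs throughout $[0,n^2]$. So it suffices to show that stuck boundaries are unlikely.

For the slot starting at $s$, let $X_s^0$ be the state that would result if no job arrived and only tasks reaching age $B$ completed. Define

$$I_s=\frac{h(X_{s+\Delta})-h(X_s^0)}{P},\qquad \xi_s=I_s-\mathbb E[I_s\mid X_s].$$

Let $\nu$ be the total number of servers. By (4.1), $I_s\ge-\nu$, and $|I_s|$ is at most the number of arrivals and completions in the slot. We have $e^{z-z^2}\le1+z$ for $z\ge-1/2$. Hence, for $0<\theta\le1/(2\nu)$, the process

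$$\exp\Big(\theta\sum_s\xi_s-\theta^2\sum_sI_s^2\Big) \tag{4.6}$$

is a supermartingale, where the sums start at any fixed boundary $t$.

Suppose $\mathcal E$ holds and $t$ is stuck, and sum over the slots in $[t,t+w)$. This window involves at most $L+2\lambda w$ jobs, so none is discarded. Each job has at most $d$ tasks, and $|I_s|\le\nu+1$. Thus $\sum_sI_s^2\le C_1KL$ for a constant $C_1$.

On the other hand, (4.2), (4.3), and $h(X_t)\le KL^2$ give

$$P\sum_s\xi_s\ge L(w-\Delta)-(\gamma+P\varepsilon)w-KL^2\ge KL^2 .$$

Take $\theta=L/(2C_1P)$. Then (4.6) is at least

$$\exp\Big(\frac{KL^3}{4C_1P^2}\Big)=e^{B/(4C_1)}.$$

By Markov's inequality, this has probability at most $e^{-B/(4C_1)}$. Since $B\ge\log^2n$, a union bound over the $n^{12}+1$ boundaries completes the proof. ∎

## 5 Learning to schedule a network

**Theorem 5.1 (Learning while scheduling).** *For every layout there is a policy such that, for all arrival rates and size distributions satisfying Section 2.3, and all $T\ge2$,*

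$$\mathbb E\int_0^TN(t)\,dt\le\mathrm{OPT}(T)+\widetilde O(\sqrt T).$$

In particular, $N^*$ is the optimal long-run mean number of jobs.

**Theorem 5.2 (One-shot learning).** *Given the arrival rates and $2n$ samples per class, one can construct a policy whose mean response time, averaged over the samples, is at most $N^*/\lambda+\widetilde O(n^{-1/2})$. The policy runs in cycles and retains no run-time observations from one cycle to the next.*

Both policies are built from *episodes*. An episode starts with an empty network. Its inputs are $2n$ samples per class, rate estimates, and an integer length $H\le n^2$. It proceeds as follows:

1. Round sizes and samples up to multiples of $\Delta$, and cap them at $B$. Form $G$ as in Theorem 3.1, and take $\pi^\circ$ from Theorem 4.1.
2. Run $\pi^\circ$ through the translator for time $H$, starting with all counters at zero. If the translator fails, $\pi^\circ$ tries to discard, or a task is unfinished at age $B$, idle until time $H$.
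3. Run Drain.

**Lemma 5.3.** *Every episode has expected holding cost $O(H^2)$. Suppose also that $n$ is large and the rate estimates are fixed, with $\sum_r|\hat\lambda_r-\lambda_r|\le\varepsilon$. Then for every $t\le H$, the expected holding cost of the first $t$ time units together with step 3 is at most*

$$t\,\big(\mathrm{OPT}(m)/m+\widetilde O(n^{-1/2})\big)+\widetilde O(1).$$

*Proof.* Let $A$ be the number of jobs arriving in step 2, and let $W$ be their total work. Condition on the history up to $H$ and on these jobs' sizes. By Lemma 2.3, the episode's expected cost is at most $HA+C(1+A+W)^2$. This variable has $L^2$ norm $O(H^2)$, which proves the first claim.

Call the episode *bad* if any of the following occurs:

- The estimate is inaccurate, or the translator fails.
- The conclusion of Theorem 4.1(b) is violated by time $H$.
- One of the $A$ jobs has a task larger than $B$.

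Rounding and capping do not increase tails at multiples of $\Delta$. So the first event has probability at most $\delta$, by Theorem 3.1(b). Given $G$, the virtual run has exactly the law of the planning model, by Theorem 3.1(a). Theorem 4.1(b) therefore bounds the second event, and the exponential moment bounds the third.

In total, the episode is bad with probability $O(n^{-8})$. By Cauchy–Schwarz, bad episodes contribute $O(H^2n^{-4})=O(1)$ to the expected cost.

In any other episode, the true holding cost in step 2 exceeds the virtual cost by at most $A\Delta$, which accounts for arrivals waiting for a slot boundary. Theorem 4.1(a), applied at the first boundary at or after $t$, bounds the expected virtual cost. Step 3 starts with $O(B^{15})$ jobs, each with at most $dB$ work, so it costs $\widetilde O(1)$. ∎

*Proof of Theorem 5.1.* For $i\ge1$, let

$$H_i=2^i,\qquad T_i=2^i-2,\qquad n_i=\lfloor2^i/i\rfloor,\qquad m_i=\lceil\sqrt{n_i}\rceil .$$

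Episode $i$ has length $H_i$, so it starts no earlier than $T_i$. Its rate estimates are the empirical arrival rates over $[0,T_i]$. Its samples are the task sizes of the first $2n_i$ jobs on each route. If these jobs arrived by $T_i$, then they have left and their sizes are known. If they did not, or if $H_i>n_i^2$, the episode idles for time $H_i$ and then drains.

Condition on the arrival times in $[0,T_i]$, which are independent of all sizes. By Poisson tail bounds, with probability $1-O(n_i^{-8})$ there are enough samples and the rate estimates satisfy the hypothesis of Lemma 5.3. The remaining event contributes $O(1)$ to the expected cost. The episode starts at a stopping time, so its own arrivals and sizes are independent of its inputs.

Only episodes with $T_i<T$ can meet $[0,T]$. At most the first $t_i=\min(H_i,T-T_i)$ time units of step 2 lie in this interval, and $\sum_it_i=T$. For these episodes $m_i=O(\sqrt T)$, so Lemma 2.4 gives

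$$\frac{\mathrm{OPT}(m_i)}{m_i}\le\frac{\mathrm{OPT}(T)+\mathrm{OPT}(m_i)}{T}=\frac{\mathrm{OPT}(T)}T+O(T^{-1/2}).$$

The finitely many episodes with small $n_i$ cost $O(1)$ in total. Summing Lemma 5.3 over the others bounds the expected cost by

$$\mathrm{OPT}(T)+O(\sqrt T)+\sum_{i:\,T_i<T}\widetilde O\big(H_in_i^{-1/2}\big)=\mathrm{OPT}(T)+\widetilde O(\sqrt T).\qquad∎$$

*Proof of Theorem 5.2.* Repeat episodes of length $H=m$, always with the original samples and the true rates. Given the samples, the episodes are i.i.d., and each lasts at least $m$. By the renewal-reward theorem, the long-run mean number of jobs is at most the conditional expected cost of an episode divided by $m$. Average over the samples, apply Lemma 5.3 and $\mathrm{OPT}(m)/m\le N^*$, and conclude with Little's law. ∎

## 6 A matching lower bound

A standard two-point argument shows that general distributions are, up to logarithmic factors, no harder in the minimax sense than exponential ones.

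**Theorem 6.1.** *Consider one server and two single-task routes, each with arrival rate $1/4$. There is a constant $c>0$ with the following property. For every $T\ge4$ and every policy given $n\ge0$ initial samples per class, there are exponential size distributions with rates in $[1,2]$ under which its regret is at least $cT/\sqrt{n+T}$.*

*Proof.* Let $\theta\in(0,1]$. Under hypothesis $i\in\{1,2\}$, class $i$ has service rate $1+\theta$ and the other class has rate 1.

Let $W_i(t)$ be the remaining work of class $i$ under the policy. Let $W_i^*(t)$ be its value when class $i$ has preemptive priority, and let $W^*(t)$ be the total work under a nonidling policy. On every sample path, $D_i=W_i-W_i^*\ge0$ and $W_1+W_2\ge W^*$.

Under hypothesis $i$, memorylessness gives $\mathbb E_iN\ge\mathbb E_iW^*+\theta\,\mathbb E_iW_i$. Giving priority to class $i$ achieves $\mathbb E_iW^*+\theta\,\mathbb E_iW_i^*$. So the regret is at least $\theta\int_0^T\mathbb E_iD_i(t)\,dt$.

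Fix $t\in[2,T]$, and consider the event that:

- $W^*(t-2)=0$.
- Exactly one job of each class arrives in $[t-2,t-1]$, and both have size greater than 2.
- No job arrives in $(t-1,t]$.

The load is at most $1/2$, so this event has probability at least an absolute constant $c_0>0$. On it, $D_1+D_2\ge W^*-W_1^*-W_2^*\ge1$ at time $t$. Hence

$$\mathbb P_1[D_1\ge\tfrac12]+\mathbb P_1[D_2\ge\tfrac12]\ge c_0 .$$

The two laws of the samples and of the input over $[0,T]$ have Kullback–Leibler divergence $O(\theta^2(n+T))$. Take $\theta=c_1/\sqrt{n+T}$ with $c_1$ small. By Pinsker's inequality, their total variation distance is at most $c_0/2$. Thus $\mathbb P_1[D_1\ge\frac12]+\mathbb P_2[D_2\ge\frac12]\ge c_0/2$, and the two regrets sum to at least $\theta c_0(T-2)/4$. ∎

## 7 Future work

### 7.1 Heavy tails and heavy traffic

Theorem 3.1 needs no tail assumption, but our network theorems assume an exponential moment, and we have not tracked their dependence on load. They therefore do not subsume the heavy-tailed and load-explicit M/G/1 bounds of [15]. The optimal regret for networks with polynomial tails remains open here.

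### 7.2 Computation

The translator performs at most $n+1$ tests per task. The planning step requires solving (4.2), for which we give no efficient algorithm, and the logarithmic factors in our bounds are large. Corollary 3.2 accepts approximate planners. It would be useful to extend Theorem 5.1 to them.

### 7.3 Drifting distributions

The translator tolerates arbitrary changes in the arrival process, but its exactness requires the jobs and the reference sample to share a distribution. Handling drift in that distribution, as proposed in [15, Section 8.5], needs a further idea.

## A Draining the network

*Proof of Lemma 2.3.* Condition on the sizes of the initial jobs. Let $\sigma=(1-\rho)/(4d)$ and $b=C_0/\sqrt\sigma$. Give a class-$c$ task of size $S$ the *weight*

$$S/\nu_c+S\,\mathbb 1(S>b).$$

A station finishes its part of a round within its work per server plus its largest task size. This is at most $b$ plus the total weight of its tasks.

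Let $a_c=\lambda_c\mathbb E_{S\sim F_c}[S]/\nu_c+2\sigma$. At each station, the $a_c$ sum to at most $\rho'=(1+\rho)/2$. By the choice of $b$, arriving jobs bring class-$c$ weight at rate at most $a_c-\sigma$.

Consider the class-$c$ weight brought within time $s$ of the start of round $i$, minus $a_cs$. Let $\zeta_{c,i}$ be its supremum over $s\ge0$. This is distributed as the stationary work of a stable M/G/1 queue. The Pollaczek–Khinchine formula and the third moment bound give $\|\zeta_{c,i}\|_2=O(1)$.

Let $\tau_i$ be the length of round $i$, taken to be zero once the network has emptied. Set $\tau_i=\zeta_{c,i}=0$ for $i\le0$. A job arriving in round $i$ has its $l$th task served in round $i+l$, and the initial jobs leave within $d$ rounds. Writing $l(c)$ for the step of class $c$, we get

$$\tau_i\le\rho'\max_{1\le l\le d}\tau_{i-l}+z_i,\qquad z_i=b+2W\,\mathbb 1(i\le d)+\sum_c\zeta_{c,\,i-l(c)} .$$

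With $\kappa=(\rho')^{1/d}$, induction gives $\tau_i\le\sum_{l=1}^i\kappa^{i-l}z_l$. Hence $\|\tau_i\|_2=O(1+W\kappa^i)$.

The work left after round $i\ge d$ arrived during the last $d$ rounds. The class-$c$ work brought in round $l$ is at most $\nu_c(a_c\tau_l+\zeta_{c,l})$. So the work left also has $L^2$ norm $O(1+W\kappa^i)$.

Let $J=d+\lceil\log(1+W)/\log(1/\kappa)\rceil$, and call the first $J+d$ rounds an *attempt*. Uniformly in the initial state:

1. Its duration has $L^2$ norm $O(1+W)$.
2. The work left at its end has $L^2$ norm $O(1)$.
3. It empties the network with probability at least a constant $p>0$.

To see the third property, note that with probability at least $1/2$, the work after round $J$ is at most a constant $C_2$. With conditional probability $e^{-\lambda C_2}$, no job arrives in the next $C_2$ time units. Some server is always busy, so the network then empties within $d$ more rounds.

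Now split the whole run into successive attempts. By the three properties, the duration of attempt $l\ge2$ has second moment $O((1-p)^{l-2})$. Summing $L^2$ norms shows that the emptying time $\tau$ satisfies $\|\tau\|_2=O(1+W)$.

The number $A$ of arrivals by time $\tau$ satisfies $\mathbb E(A-\lambda\tau)^2=\lambda\mathbb E\tau$, so $\|A\|_2=O(1+W)$. The holding cost is at most $\tau(N+A)$, and Cauchy–Schwarz completes the proof. ∎

## B Simulating the true network in the planning model

*Proof of Lemma 4.3.* Let $\pi$ be a policy for the true network with expected cost at most $\mathrm{OPT}(m)+1$ over $[0,m]$. We build a policy for the planning model that simulates $\pi$ on the same arrivals. It is used only in the analysis, so it may know both $F$ and $G$. It draws arrival times within slots privately.

*Sizes.* Give each task, whose size is $S\sim G$, an independent timeout $Z\in\{0,\Delta,2\Delta,\dots\}$. At these grid points, let

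$$\mathbb P[Z>x]=\frac{\overline F(x)}{\overline F(x)+2\varepsilon}.$$

By accuracy, $\mathbb P[\min(S,Z)>x]\le\overline F(x)$ at every grid point. So there is a coupling with $V\sim F$ in which $V$, rounded up to the grid, is at least $\min(S,Z)$.

When the task reaches age $\min(S,Z)$, draw its simulated size $V$ from this coupling. If $Z<S$, discard the job and draw the simulated sizes of its later tasks independently from their true distributions. The simulated sizes are then independent and have the true distributions. Moreover, at any grid age $a$, we either know $V$ or know that $V>a$.

For $v\in(0,1)$, the definition of $Z$ gives $\mathbb P[\overline F(Z)>v]\le2\varepsilon/(v+2\varepsilon)$. Hence

$$\mathbb P[Z<S]=\mathbb E\,\overline G(Z)\le2\varepsilon+\int_0^1\frac{2\varepsilon}{v+2\varepsilon}\,dv=\widetilde O(n^{-1/2}).$$

The expected discard cost over $[0,m]$ is therefore at most $Pd\lambda m\cdot\widetilde O(n^{-1/2})=\widetilde O(1)$.

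*Time.* Let $A$ be the number of arrivals in $[0,m]$. Let $f=\sqrt\Delta$, which is a multiple of $\Delta$. The simulation proceeds in frames. At simulated time $s$, a frame does the following:

1. Compute the service that $\pi$ would give each current task during $[s,s+f]$ if there were no arrival or completion. Round each amount up to whole slots.
2. Deliver this service, idling in place of tasks that have completed or been discarded. Extend the frame to length at least $f$.
3. Move the simulated clock to the first simulated arrival or completion, or to $s+f$ if there is none.

Step 2 takes time at most $f+A\Delta$. This follows from McNaughton's wraparound rule [12], which schedules whole-slot demands on identical servers within the larger of the largest demand and the rounded-up demand per server.

Step 3 uses only observed information. The simulated clock never runs ahead of the real one, so the relevant arrivals have occurred. Each current task has either revealed $V$ or is known to outlast its planned simulated age. In particular, a task that completes in the simulation has already completed or been discarded in the planning model.

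At most $m/f+1$ frames start by time $m$, and each adds at most $A\Delta$ to the lag of the simulated clock. Each simulated arrival or completion adds at most $f$ more, and there are at most $(d+1)A$ of them. So the lag is $O((A+1)mf)$ throughout $[0,m]$.

Each job leaves the planning model by the time the simulated clock reaches its simulated departure. The holding cost thus exceeds that of $\pi$ by at most $A$ times the maximum lag. This has expectation $O(m^3f)=o(1)$. Adding the discard cost proves the lemma. ∎
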